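\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\head}[1]{\smallskip\noindent{\scriptsize$\blacksquare$}~\textbf{#1}}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Proof of Policy Tracking\\ under Sparse Model Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted reinforcement learning over a sequence of
deployments, where only a small fraction of the model entries can differ
from one deployment to the next. Maity, Modak, and Toso bounded the
average policy loss of a learner that chooses its own look-back window for
every reward entry and transition row. Their proof amortizes the
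estimation errors over the whole run. We give a shorter proof of their
theorem, for the same algorithm, under the same assumptions, and with the
same logarithmic factors. The proof works at one fixed time. It charges the
error of each component to its latest change, and uses that the changes at
any one boundary carry little occupancy mass. This bounds the loss of each
individual policy, and the theorem follows by averaging.
\end{abstract}

\section{Introduction}

When an environment changes in only a few places, most of a learner's old
data remain valid. For example, closing one corridor of a warehouse leaves
the rest of a robot's map correct. The difficulty is that the learner is
not told which data have expired.

Maity, Modak, and Toso~\cite{MMT} model this situation by a sequence of
discounted Markov decision processes (MDPs), called deployments. Each
supplies $H$ observations, and consecutive ones differ in at most an
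$\epsilon$ fraction of their entries. The main theorem of~\cite{MMT} bounds
the average policy loss of an adaptive-history learner. With the other
parameters fixed, it gives a long-run loss of
$\widetilde{\mc O}(\sqrt{\epsilon/H})$ from a memory of $\mc O(1/\epsilon)$
deployments.

The core of their proof is an accumulation argument. It cuts the timeline
of each component at its changes, and truncates the errors twice, once for
the memory cap and once for the initial learning phase. It then counts how
often the remaining error exceeds each level, and integrates over the
levels. This raises a question: \emph{Can the guarantee be obtained at a
single time, without accumulating errors across deployments?}

\smallskip
\noindent\textbf{Related Work.}
The model, the algorithm, and the average-loss bounds below are due
to~\cite{MMT}, whose proof is the only earlier one we know. Choosing a
window by intersecting confidence sets is a form of Lepski's
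method~\cite{Lepski}, developed in~\cite{GN,Katkovnik}. Like~\cite{MMT}, we
use its basic property: the estimate stays inside every confidence set that
precedes the first invalid one. For a single drifting distribution,
adaptive windows with fixed-time guarantees are studied in~\cite{MU,HHW}.

Our other tools are also standard. We obtain $\ell_1$ concentration by a
union bound over signs, as in~\cite{Weissman,MMT}. We write the Chernoff
bound for visit counts with an additive slack, as in~\cite{DLB}. We compare
policies through a telescoping identity, as in~\cite{KL,XJ}. All of these
steps are proved below from Hoeffding's inequality and basic facts about
finite MDPs. This note contributes the following.

\smallskip
\noindent$\bullet$ \textbf{A proof without accumulation.}
One pointwise inequality, \eqref{eq:key}, replaces the accumulation
argument. A single cutoff in that inequality handles the memory cap, the
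initial phase, and the model changes together. Rewards and transitions are
treated at once, with no split into short and long histories.

\smallskip
\noindent$\bullet$ \textbf{A bound for each policy.}
The proof controls the loss at every observation time, whereas the results
of~\cite{MMT} concern its average over time.

\section{Background and Problem Formulation}
\label{sec:formulation}

We recall the setting of~\cite{MMT}. Let $\mc S$ and $\mc A$ be finite
nonempty state and action spaces. Write $x=(s,a)$ for a state--action pair,
$d:=|\mc S||\mc A|$ for the number of pairs, and $\Delta(\mc S)$ for the
probability simplex on $\mc S$.

\head{Deployments.}
Deployment $k=0,1,\ldots$ is an MDP with transition kernel $\mc P_k$, mean
reward $R_k$, and discount factor $\gamma\in(0,1)$. All rewards lie in
$[-\bar R,\bar R]$ for a known $\bar R\ge1$.

\begin{assumption}\textbf{(Sparse changes)}
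\label{ass:sparse}
There is an $\epsilon\in[0,1]$ such that, for all $k$, the functions $R_k$
and $R_{k+1}$ differ in at most $\epsilon d$ entries, and the kernels
$\mc P_k$ and $\mc P_{k+1}$ differ in at most $\epsilon|\mc S|d$ entries.
\end{assumption}

Two distinct probability vectors differ in at least two coordinates. Hence,
as noted in~\cite{MMT}, at most $\vartheta d$ transition rows change at a
boundary, where $\vartheta:=\min\{1,|\mc S|\epsilon/2\}$.

\head{Observations.}
At each time $(k,h)$, $0\le h<H$, the learner first outputs a stationary
policy $\pi_{k,h}$ and then sees a tuple $(x,r,s')$.

\begin{assumption}\textbf{(Independent sampling)}
\label{ass:data}
The environment sequence is chosen independently of the observation noise,
and given this sequence the tuples are independent. In deployment $k$, the
pair $x$ has a law $\nu_k$ with $\min_x\nu_k(x)\ge v>0$. Given $x$, the
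reward $r$ has mean $R_k(x)$, and $s'\sim\mc P_k(\cdot\mid x)$. Dependence
between $r$ and $s'$ is allowed.
\end{assumption}

\head{Returns and Occupancies.}
Fix $\rho\in\Delta(\mc S)$. Running a stationary policy $\pi$ in MDP $k$
from $s_0\sim\rho$ produces pairs $x_t=(s_t,a_t)$. Its return and its
occupancy, which is a probability vector, are
\[
 J_k^\rho(\pi):=\mathbb E\sum_{t\ge0}\gamma^tR_k(x_t),\qquad
 d_{\rho,k}^\pi(x):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(x_t=x).
\]

\begin{assumption}\textbf{(Bounded occupancies)}
\label{ass:occupancy}
For some $\kappa\in[1,d]$, we have $d_{\rho,k}^\pi(x)\le\kappa/d$ for all
$k$, $\pi$, and $x$.
\end{assumption}

Let $\pi_k^*$ be a stationary optimal policy of MDP $k$. The loss
$\ell_k^\rho(\pi):=J_k^\rho(\pi_k^*)-J_k^\rho(\pi)$ is at most
$2\bar R/(1-\gamma)$. Set
\[
 \mc L_{K,H}^\rho:=\frac1{KH}\sum_{k=0}^{K-1}\sum_{h=0}^{H-1}
 \ell_k^\rho(\pi_{k,h}),\qquad
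 \mc R_{K,H}^\rho:=\mathbb E[\mc L_{K,H}^\rho].
\]

\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\begin{problem}
Under Assumptions~\ref{ass:sparse}--\ref{ass:occupancy}, bound
$\ell_k^\rho(\pi_{k,h})$ at a fixed time for the learner of~\cite{MMT},
sharply enough that averaging recovers the known bound on
$\mc R_{K,H}^\rho$.
\end{problem}
\end{minipage}}

\section{The Adaptive History Algorithm}
\label{sec:algorithm}

This section restates Algorithm~1 of~\cite{MMT}, with rewards divided by
$\bar R$ so that one notation covers both kinds of component. The inputs
are an integer memory cap $B\ge1$ and a confidence level $\delta\in(0,1)$.
They determine
\[
 L:=\log\frac{8d(B+1)(H+1)}{\delta},\qquad \Lambda:=|\mc S|\log2+L.
\]
Each pair $x$ has one component $\mu_k^j(x)$ of each type $j\in\{R,P\}$,
and each tuple $(x,r,s')$ in deployment $k$ gives an unbiased sample of it:
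\[
\begin{array}{c|ccccc}
 j&\mu_k^j(x)&\text{sample}&\text{range }\mc Z_j&L_j&\epsilon_j\\ \hline
 R&R_k(x)/\bar R&r/\bar R&[-1,1]&L&\epsilon\\
 P&\mc P_k(\cdot\mid x)&\text{point mass at }s'&\Delta(\mc S)&\Lambda&\vartheta
\end{array}
\]
Both ranges lie in a unit $\ell_1$ ball. In this notation,
Assumption~\ref{ass:sparse} gives
\begin{equation}\label{eq:changes}
 |\mc C_k^j|\le\epsilon_jd,\qquad\text{where}\quad
 \mc C_k^j:=\{x:\mu_{k+1}^j(x)\ne\mu_k^j(x)\}.
\end{equation}

\head{Confidence Sets.}
At time $(k,h)$, for $0\le m\le\min\{B,k\}$, history $m$ consists of the
$mH+h$ tuples seen since deployment $k-m$ began. Suppose that $N$ of them
visit $x$, and that their samples of type $j$ have average $\bar\mu$. Define
\[
 I_{k,h}^{j,m}(x):=\Big\{z\in\mc Z_j:\|z-\bar\mu\|_1\le\sqrt{2L_j/N}\Big\},
\]
with $I_{k,h}^{j,m}(x):=\mc Z_j$ if $N=0$. Each of these sets is nonempty.

\head{History Selection.}
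The estimate $\widehat\mu_{k,h}^j(x)$ is a point of the last nonempty set in
the sequence
\begin{equation}\label{eq:select}
 I_{k,h}^{j,0}(x)\cap\cdots\cap I_{k,h}^{j,m}(x),
 \qquad m=0,\ldots,\min\{B,k\}.
\end{equation}
In~\cite{MMT} this point is the midpoint for rewards, and the Euclidean
projection of the uniform distribution for transitions. Our proof allows any
measurable choice.

\head{Planning.}
Put $\widehat R(x):=\bar R\,\widehat\mu_{k,h}^R(x)$ and
$\widehat{\mc P}(\cdot\mid x):=\widehat\mu_{k,h}^P(x)$. The optimal value
function $\widehat V$ of this fitted MDP satisfies
$\|\widehat V\|_\infty\le\bar R/(1-\gamma)$ and
\begin{equation}\label{eq:bellman}
 \widehat V(s)=\max_{a}\big\{\widehat R(s,a)
 +\gamma\langle\widehat{\mc P}(\cdot\mid s,a),\widehat V\rangle\big\}.
\end{equation}
The policy $\pi_{k,h}$ plays a maximizing action in every state.

\section{Main Results}
\label{sec:results}

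We state the three results of~\cite{MMT} under their original numbers, with
explicit constants that we have not optimized. Holding $L$ and $\Lambda$
fixed, define for $n,u\ge1$
\[
 \beta(n,u):=\frac{\bar R}{1-\gamma}
 \sqrt{\frac{L\,(B^{-1}+n^{-1}+\kappa\epsilon)}{vu}}
 +\frac{\gamma\bar R}{(1-\gamma)^2}
 \sqrt{\frac{\Lambda\,(B^{-1}+n^{-1}+\kappa\vartheta)}{vu}}.
\]

\begin{theorem}\textbf{(Policy loss over finitely many deployments)}
\label{thm:main}
Let Assumptions~\ref{ass:sparse}--\ref{ass:occupancy} hold, and run the
algorithm with any integer $B\ge1$ and any $\delta\in(0,1)$. For all
$K\ge1$,
\begin{equation}\label{eq:main}
 \mc R_{K,H}^\rho\le144\,\beta(K,H)+\frac{2\bar R\delta}{1-\gamma}.
\end{equation}
Moreover, for each $k\ge0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:each}
 \ell_k^\rho(\pi_{k,h})\le36\,\beta(k+1,h+1)\qquad\text{for all }0\le h<H.
\end{equation}
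\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:main}.}
Both prefactors in $\beta$ are at most $\bar R/(1-\gamma)^2$. Replacing them
by this value turns \eqref{eq:main} into the bound of
\cite[Theorem~1]{MMT}. The additional statement \eqref{eq:each} is the
intermediate step of our proof. It shows that the rate $\beta(K,H)$ is also
attained by the last policy of the run.

\begin{corollary}\textbf{(Average loss with high probability)}
\label{cor:hp}
In Theorem~\ref{thm:main}, fix $K\ge1$ and $\alpha\in(0,1)$, and take
$\delta=\alpha/K$. Then $\mc L_{K,H}^\rho\le144\,\beta(K,H)$ with
probability at least $1-\alpha$.
\end{corollary}

\begin{theorem}\textbf{(Tracking with bounded memory)}
\label{thm:persistent}
In Theorem~\ref{thm:main}, suppose $\epsilon>0$, and take
$B=\lceil1/\epsilon\rceil$ and $\delta=\epsilon/(H+1)$. Put
$L_\epsilon:=\log(24d(H+1)^2/\epsilon^2)$ and
$\Lambda_\epsilon:=|\mc S|\log2+L_\epsilon$. For all $K\ge1$,
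\begin{equation}\label{eq:persistent}
 \mc R_{K,H}^\rho\le\frac{252\bar R}{1-\gamma}\left[
 \sqrt{\frac{L_\epsilon(K^{-1}+\kappa\epsilon)}{vH}}
 +\frac{\gamma}{1-\gamma}
 \sqrt{\frac{\Lambda_\epsilon(K^{-1}+\kappa\vartheta)}{vH}}\right].
\end{equation}
The same expression without the terms $K^{-1}$ bounds
$\limsup_{K\to\infty}\mc R_{K,H}^\rho$.
\end{theorem}

\noindent\textbf{Discussion of Theorem~\ref{thm:persistent}.}
Since $\vartheta\le|\mc S|\epsilon/2$, the long-run loss is
$\widetilde{\mc O}(\sqrt{\epsilon/H})$ when the other parameters are fixed.
By \eqref{eq:each}, the average loss within any single deployment
$k\ge1/\epsilon$ is already of this order, with probability at least
$1-\delta$.

\section{Proof of Main Results}
\label{sec:proofs}

The bounds do not depend on the environment sequence, so we may treat it as
fixed. Lemma~\ref{lem:sets} contains all the concentration estimates, and
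Lemma~\ref{lem:fixed} is the step that replaces accumulation. We use the
elementary bound
\begin{equation}\label{eq:sum}
 \textstyle\sum_{i=1}^n i^{-1/2}\le2\sqrt n\qquad(n\ge0),
\end{equation}
and Hoeffding's inequality~\cite{Hoeffding}: an average of $N$ independent
variables in $[-1,1]$ exceeds its mean by more than $b>0$ with probability
at most $e^{-Nb^2/2}$.

\subsection{Coverage and Size of the Confidence Sets}

\begin{lemma}\textbf{(Confidence sets)}
\label{lem:sets}
For each $k$, there is an event $\mc G_k$ of probability at least $1-\delta$
on which, for all $j$, $x$, $0\le h<H$, and $0\le m\le\min\{B,k\}$:
\begin{enumerate}
\item[(a)] $I_{k,h}^{j,m}(x)$ contains $\mu_k^j(x)$ if
$\mu_{k-m}^j(x)=\cdots=\mu_k^j(x)$;
\item[(b)] $I_{k,h}^{j,m}(x)$ has $\ell_1$ diameter at most
$6\sqrt{L_j/(v(m+1)(h+1))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(x,h,m)$, and let $N$ count the visits to $x$ among the $q:=mH+h$
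tuples of history $m$.

For (a), condition on the sampled pairs; the claim is trivial if $N=0$.
Under the hypothesis of (a), the $N$ samples are independent with mean
$\mu_k^j(x)$. We have $\|z\|_1=\max_\sigma\langle\sigma,z\rangle$ over sign
vectors $\sigma$, and $|\langle\sigma,z\rangle|\le1$ on $\mc Z_j$. Applying
Hoeffding's inequality to each $\sigma$ shows that (a) fails with probability
at most $2e^{-L}$ for $j=R$, and at most $2^{|\mc S|}e^{-\Lambda}=e^{-L}$
for $j=P$.

For (b), independence gives
$\mathbb E[e^{-N}]\le(1-(1-e^{-1})v)^q\le e^{-vq/2}$. By Markov's
inequality, $N+L\ge vq/2$ except with probability $e^{-L}$. Since
$L_j\ge L\ge1\ge v$ and $H\ge h+1$, this implies
\[
 N+2L_j\ge v(q+1)/2\ge v(m+1)(h+1)/2.
\]
By the definition of the set, its diameter $D$ always satisfies
$ND^2\le8L_j$ and $D^2\le4$. Hence $(N+2L_j)D^2\le16L_j$, and (b) follows for
both types.

Summing over $(x,h,m)$, the failure probability is at most
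$4dH(B+1)e^{-L}\le\delta$.
\end{proof}

\subsection{Estimation Error at a Fixed Time}

Fix $(k,h)$ and write
$e^j(x):=\|\widehat\mu_{k,h}^j(x)-\mu_k^j(x)\|_1$.

\begin{lemma}\textbf{(Weighted error)}
\label{lem:fixed}
Fix $j$ and let $\eta:=B^{-1}+(k+1)^{-1}+\kappa\epsilon_j$. On $\mc G_k$,
every probability vector $w$ with entries at most $\kappa/d$ satisfies
\[
 \sum_xw(x)\,e^j(x)\le18\sqrt{\frac{L_j\,\eta}{v(h+1)}}.
\]
\end{lemma}

\begin{proof}
Put $c:=6\sqrt{L_j/(v(h+1))}$ and $M:=\lfloor1/\eta\rfloor$. Since
$1/\eta<\min\{B,k+1\}$, we have $M\le\min\{B,k\}$. We claim that, for every
$x$,
\begin{equation}\label{eq:key}
 e^j(x)\le\frac{c}{\sqrt{M+1}}
 +\sum_{i=1}^M\frac{c}{\sqrt i}\,\mathbf 1\{x\in\mc C_{k-i}^j\}.
\end{equation}
Let $i$ be the least index in $\{1,\ldots,M\}$ with $x\in\mc C_{k-i}^j$, or
$i=M+1$ if there is none. The component is constant over deployments
$k-i+1,\ldots,k$, so by Lemma~\ref{lem:sets}(a) the confidence sets of
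histories $0,\ldots,i-1$ all contain $\mu_k^j(x)$. Their intersection is
therefore nonempty, and by \eqref{eq:select} it also contains the estimate.
Lemma~\ref{lem:sets}(b) with $m=i-1$ gives $e^j(x)\le c/\sqrt i$, which is
one of the terms on the right of \eqref{eq:key}.

By \eqref{eq:changes}, each set $\mc C_{k-i}^j$ has $w$-mass at most
$\kappa\epsilon_j\le\eta$. Averaging \eqref{eq:key} under $w$, and using
\eqref{eq:sum} and $M\le1/\eta<M+1$, we obtain
\[
 \sum_xw(x)\,e^j(x)\le\frac{c}{\sqrt{M+1}}+2c\eta\sqrt M\le3c\sqrt\eta.
 \qedhere
\]
\end{proof}

On $\mc G_k$ the lemma holds for all such $w$ at once, so $w$ may be the
occupancy of a learned policy.

\subsection{From Estimation Error to the Loss Bounds}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:main}}]
Fix $(k,h)$, take $\widehat V$ from \eqref{eq:bellman}, and define
\[
 g(s,a):=R_k(s,a)+\gamma\langle\mc P_k(\cdot\mid s,a),\widehat V\rangle
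 -\widehat V(s),\qquad
 \xi(x):=\bar R\,e^R(x)+\frac{\gamma\bar R}{1-\gamma}\,e^P(x).
\]
Replacing the true model by the fitted one changes $g$ by at most $\xi$. By
\eqref{eq:bellman}, we thus have $g\le\xi$ at every pair, and $g\ge-\xi$ at
the pairs played by $\pi_{k,h}$. For any stationary $\pi$ run in MDP $k$,
the $\widehat V$ terms in $\mathbb E\sum_t\gamma^tg(x_t)$ telescope, which
gives
$\langle d_{\rho,k}^\pi,g\rangle
=(1-\gamma)\big(J_k^\rho(\pi)-\langle\rho,\widehat V\rangle\big)$.
Therefore
\[
 (1-\gamma)\,\ell_k^\rho(\pi_{k,h})
 =\big\langle d_{\rho,k}^{\pi_k^*},g\big\rangle
 -\big\langle d_{\rho,k}^{\pi_{k,h}},g\big\rangle
 \le\big\langle d_{\rho,k}^{\pi_k^*},\xi\big\rangle
 +\big\langle d_{\rho,k}^{\pi_{k,h}},\xi\big\rangle.
\]
On $\mc G_k$, Assumption~\ref{ass:occupancy} and Lemma~\ref{lem:fixed} bound
each of the last two terms by $18(1-\gamma)\beta(k+1,h+1)$. This proves
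\eqref{eq:each}.

For $n\le K$, the definition of $\beta$ gives
$\beta(n,u)\le\sqrt{KH/(nu)}\,\beta(K,H)$. By \eqref{eq:sum},
\begin{equation}\label{eq:average}
 \frac1{KH}\sum_{n=1}^K\sum_{u=1}^H36\,\beta(n,u)\le144\,\beta(K,H).
\end{equation}
The complement of $\mc G_k$ adds at most $2\bar R\delta/(1-\gamma)$ to the
expected loss at each time, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Corollary~\ref{cor:hp}}]
With probability at least $1-K\delta=1-\alpha$, the bound \eqref{eq:each}
holds for all $k<K$. Apply \eqref{eq:average}.
\end{proof}

\begin{proof}[$\bullet$ \textbf{Proof of Theorem~\ref{thm:persistent}}]
We substitute into \eqref{eq:main}, as in~\cite{MMT}. From
$B+1\le3/\epsilon$ we get $L\le L_\epsilon$ and
$\Lambda\le\Lambda_\epsilon$. From $B^{-1}\le\epsilon\le2\kappa\epsilon_j$ we
get $B^{-1}+K^{-1}+\kappa\epsilon_j\le3(K^{-1}+\kappa\epsilon_j)$ for both
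types. Finally,
$\delta\le\sqrt{\epsilon/H}\le\sqrt{L_\epsilon\kappa\epsilon/(vH)}$. Since
$144\sqrt3+2\le252$, this gives \eqref{eq:persistent}. The learner does not
depend on $K$, so we may let $K\to\infty$.
\end{proof}

\section{Conclusion}

We gave a short proof of the tracking theorem of Maity, Modak, and Toso.
Their analysis adds the change budgets into one total and then amortizes the
errors against it. Using the budget at each boundary directly makes this
unnecessary. Within the retained history, the components that last changed
$i$ boundaries ago have occupancy mass at most $\kappa\epsilon_j$ and an
error bound proportional to $i^{-1/2}$. Summing over $i$ bounds the loss of
each policy, and hence the average loss.

\end{document}
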